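\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ad}{^{\mathrm{H}}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{lemma}{Lemma}[section]
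\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title{Additive oversampling suffices for the sketched\\ method of snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sketched method of snapshots of Balabanov and Nouy approximates an $r$-dimensional proper orthogonal decomposition from $k$ random projections of each snapshot. The available guarantees for a mean squared error within a factor $1+\varepsilon$ of the optimum require $k$ to be a large multiple of $r$, in general of order $r/\varepsilon^2$. We show that for a Gaussian sketch the error is governed by the oversampling $k-r$. For geometrically decaying eigenvalues, $k=r+\mathcal{O}(1/\varepsilon)$ rows suffice. This follows from a bound on the excess error that applies to every spectrum, needs no spectral gap, and is quadratic in the discarded eigenvalues. For real data and $k$ above a constant multiple of $r$, the bound is locally minimax up to a constant factor, among all oblivious sketches and all ways of post-processing them. We also bound the error in operator norm, correct the bias of the sketched error indicator, and sharpen the deterministic estimate for arbitrary subspace embeddings.

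\medskip
\noindent\textit{Keywords---} model reduction, proper orthogonal decomposition, random sketching, oversampling, minimax lower bound
\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) is a standard way of generating the approximation space of a projection-based reduced order model. From $m$ snapshots of dimension $n$, collected in a matrix $\bU_m$, it extracts the $r$-dimensional space with the smallest mean squared error. When the snapshots are streamed or stored on different machines, their inner products are expensive to obtain. Balabanov and Nouy~\cite{BN} proposed to work with a sketch $\bTheta\bU_m$, where $\bTheta$ is a random matrix with $k\ll n$ rows. Their method computes the matrix $\bT_r$ of the $r$ leading right singular vectors of the sketch and uses the space $U_r=\range(\bU_m\bT_r)$, whose basis never has to be formed. Storage and communication are proportional to $k$.

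This paper asks how small $k$ can be. The main theorem of~\cite{BN}, Theorem~5.5 there, gives a quasi-optimality factor larger than $2$, unless $\bTheta$ embeds the span of all the snapshots. A better general guarantee follows from the projection-cost preserving sketches of Cohen, Elder, Musco, Musco and Persu~\cite{CEMMP}. A Gaussian matrix with $k=\mathcal{O}((r+t)/\varepsilon^2)$ rows gives the factor $1+\varepsilon$ with probability $1-e^{-t}$~\cite[Corollary~7]{MM}. Estimates adapted to the spectrum follow from the analysis of principal component analysis by Rei\ss{} and Wahl~\cite{RW} and by Milbradt and Wahl~\cite{MW}.

All these guarantees pass through the approximation $\bU_m\bT_r\bT_r\ad$ of $\bU_m$, and this route has an intrinsic limit. For exponentially decaying eigenvalues and $k\ge Cr$, the expected relative excess error of that approximation is of exact order $r/k$~\cite[Section~2.4]{RW}. The quality of a reduced space, however, is the error of the \emph{orthogonal} projection onto it. We analyze this error directly and find that it is much smaller. In the same example its relative excess is of order $1/k$.

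Additive oversampling is familiar from the randomized range finder~\cite{HMT}, whose worst case was recently determined by Epperly and Webber~\cite{EW}. It is also known that a further multiplication by the data matrix damps the discarded modes; see~\cite{HMT} and the row-aware method of Palitta and Portaro~\cite{PP}. Those algorithms keep all $k$ directions, and reduce them to $r$ by further operations on high-dimensional vectors. Here the truncation is decided from the sketch alone.

Section~\ref{sec:pod} recalls the method. Section~\ref{sec:upper} contains the error bounds and the resulting sketch sizes, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} the conclusions. All proofs are collected in the Appendix.

\subsection{Main contributions}

Let $\lambda_1\ge\lambda_2\ge\dots$ be the POD eigenvalues, so that the optimal error is $\sum_{j>r}\lambda_j$.

\subsubsection*{An error bound for every spectrum}
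For a Gaussian sketch we bound the excess over the optimal error by a constant multiple of
\[
\frac{1}{k-r}\sum_{i\le r<j}\frac{\lambda_j^2}{\lambda_i-\lambda_j+g},
\]
where $g>0$ solves an explicit scalar equation. For comparison, the asymptotic excess of $\bU_m\bT_r\bT_r\ad$ has the numerators $\lambda_i\lambda_j$ in place of $\lambda_j^2$~\cite[Proposition~2.14]{RW}.

\subsubsection*{Smaller sketches}
The bound applies once $k-r$ exceeds a multiple of a local dimension $d\le r$, which discounts the eigenvalues far above the truncation level. It gives the factor $1+\varepsilon$ with $k=r+\mathcal{O}((d+t)/\varepsilon^2)$, which contains the general guarantee quoted above. For geometric decay and a fixed probability of success it gives $k=r+\mathcal{O}(1/\varepsilon)$.

\subsubsection*{Error estimation}
After multiplication by $k/(k-r)$, the error indicator of~\cite{BN} estimates the true error to relative accuracy $\varepsilon$ when $k=r+\mathcal{O}((d+t)/\varepsilon^2)$. No second sketch is needed.

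\subsubsection*{Optimality}
We prove a lower bound that holds for every oblivious sketch and every rule for choosing $\bT_r$ from it. For $k\ge Cr$ it matches the upper bound, after a change of at most $g$ in the leading eigenvalues.

\section{Sketched Proper Orthogonal Decomposition}\label{sec:pod}

Let $U=\K^n$, with $\K=\R$ or $\mathbb{C}$, carry the norm $\|\cdot\|_U=\|\bQ\,\cdot\|$, where $\bQ$ has full column rank. Let $U_m$ be the range of the snapshot matrix $\bU_m\in\K^{n\times m}$, let $N=\dim U_m$, and fix $1\le r<N$. We write
\begin{equation}\label{eq:svd}
\bU_m=\sqrt m\,\bPhi\Lambda^{1/2}O\ad,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\quad \lambda_1\ge\dots\ge\lambda_N>0,
\end{equation}
where $\bQ\bPhi$ and $O$ have orthonormal columns. For a subspace $V\subseteq U_m$ with $U$-orthogonal projector $P_V$, set
\[
\cE(V)=\frac1m\|\bQ(I-P_V)\bU_m\|_F^2,\qquad \cE_{\mathrm{op}}(V)=\frac1m\|\bQ(I-P_V)\bU_m\|^2 .
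\]
The first quantity is the mean squared error on the snapshots. The minima over $r$-dimensional spaces are $\cE^*:=\sum_{j>r}\lambda_j$ and $\tau:=\lambda_{r+1}$, respectively.

\begin{definition}[{\cite[Section~5.2]{BN}}]
Let $\bTheta\in\K^{k\times n}$, and let the columns of $\bT_r$ be $r$ leading right singular vectors of $\bTheta\bU_m$. The sketched method of snapshots returns the space and the error indicator
\[
U_r=\range(\bU_m\bT_r),\qquad \Delta^{\mathrm{POD}}=\frac1m\sum_{l>r}\sigma_l(\bTheta\bU_m)^2 .
\]
\end{definition}

The matrix $\bTheta$ is an $\varepsilon$-embedding for $V$ if $\bigl|\|\bTheta v\|^2-\|v\|_U^2\bigr|\le\varepsilon\|v\|_U^2$ for all $v\in V$, where $0\le\varepsilon<1$. Put $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Theorem~5.5 of~\cite{BN} gives $\cE(U_r)\le2\kappa\cE^*+(2\kappa+1)\cE(V)$ when $\bTheta$ is an $\varepsilon$-embedding for a space $V\subseteq U_m$ of dimension at least $r$ and for $2m$ individual residual vectors. It gives $\cE(U_r)\le\kappa\cE^*$ when $\bTheta$ is an $\varepsilon$-embedding for $U_m$.

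From now on we identify $U_m$ with $\K^N$ through the basis $\bPhi$. Let
\[
G=\bTheta\bPhi,\qquad K=G\Lambda G\ad .
\]
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $K$, and let $Y\subseteq\K^k$ be spanned by its $r$ leading eigenvectors. By~\eqref{eq:svd},
\begin{equation}\label{eq:coord}
U_r=\Lambda G\ad Y,\qquad \Delta^{\mathrm{POD}}=\sum_{l>r}\mu_l .
\end{equation}
If $V$ has dimension $r$ and orthogonal projector $Z$, then $\cE(V)=\tr\Lambda(I-Z)$. Hence, as in~\cite[Lemma~2.6]{RW}, the excess error satisfies, for every $\theta\in\R$,
\begin{equation}\label{eq:excess}
\cX:=\cE(V)-\cE^*=\sum_{i\le r}(\lambda_i-\theta)(1-Z_{ii})+\sum_{j>r}(\theta-\lambda_j)Z_{jj}.
\end{equation}

\section{Quasi-optimality of the sketched space}\label{sec:upper}

\subsection{Arbitrary embeddings}

The squares of the discarded eigenvalues already appear under the second hypothesis of~\cite[Theorem~5.5]{BN}. The following estimate is in the spirit of quadratic residual bounds for eigenvalues~\cite{Mathias}.

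\begin{proposition}\label{prop:det}
If $\bTheta$ is an $\varepsilon$-embedding for $U_m$, then
\[
\cE(U_r)\le\cE^*+\sum_{j>r}\min\Bigl\{(\kappa-1)\lambda_j,\ \frac{\varepsilon^2\lambda_j^2}{\lambda_r/\kappa-\lambda_j}\Bigr\},
\]
where the fraction is read as $+\infty$ if $\lambda_j\ge\lambda_r/\kappa$.
\end{proposition}

The first entries of the minima give back the bound $\kappa\cE^*$. The hypothesis still forces $k\ge N$, and we now remove this restriction.

\subsection{Gaussian embeddings}

We call $\bTheta=\bOmega\bQ$ a Gaussian sketch if $\bOmega$ has $k$ rows and independent centered Gaussian entries of variance $1/k$. The entries are real for $\K=\R$ and circular complex for $\K=\mathbb{C}$. For $k>r$ define
\[
p=k-r,\qquad S=\sum_{j>r}\lambda_j^2,\qquad \omega=\max\bigl\{\tau,\sqrt{S/p}\bigr\},\qquad d=\sum_{i\le r}\frac{\omega}{\lambda_i+\omega}.
\]
The local dimension $d$ is a soft count of the retained eigenvalues that are not much larger than $\omega$. It is at most $r$ and does not increase with $k$. Let $g$ be the unique positive solution of
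\begin{equation}\label{eq:g}
g=g_1+g_2,\qquad g_1=\frac1p\sum_{i\le r}\frac{\omega^2}{\lambda_i-\tau+g},\qquad g_2=\frac1p\sum_{j>r}\frac{\lambda_j^2}{\tau-\lambda_j+g}.
\end{equation}
It exists because $g_1+g_2$ decreases from $+\infty$ to $0$ as a function of $g$. Finally, let
\[
\Psi=\frac1p\sum_{i\le r}\sum_{j>r}\frac{\lambda_j^2}{\lambda_i-\lambda_j+g}.
\]

\begin{proposition}\label{prop:psi}
If $d\le p$, then $\Psi\le\min\bigl\{\sqrt{2d/p}\;\cE^*,\ r\sqrt{S/p}\bigr\}$.
\end{proposition}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $t\ge1$, and let $\bTheta$ be a Gaussian sketch with $k\ge r+C(d+t)$ rows. Then, with probability at least $1-e^{-t}$,
\begin{align}
\cE(U_r)&\le\cE^*+Ct\,\Psi,\label{eq:m1}\\
\cE(U_r)&\le\Bigl(1+C\sqrt{\tfrac{d+t}{k-r}}\Bigr)\cE^*,\label{eq:m2}\\
\Bigl|\tfrac{k}{k-r}\Delta^{\mathrm{POD}}-\cE(U_r)\Bigr|&\le C\sqrt{\tfrac{d+t}{k-r}}\;\cE^*,\label{eq:m3}\\
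\cE_{\mathrm{op}}(U_r)&\le C\omega.\label{eq:m4}
\end{align}
Moreover, if $k\ge r+C(d+\log k)$, then $\E\,\cE(U_r)\le\cE^*+C\Psi$.
\end{theorem}

\begin{remark}
The theorem allows $k/r\to1$. In this regime the smallest singular value of $\bTheta$ on the exact POD space tends to zero, so $\bTheta$ is not an $\varepsilon$-embedding for that space for any fixed $\varepsilon<1$. The factor $k/(k-r)$ in~\eqref{eq:m3} is then essential. It agrees with the experiments in~\cite[Section~6.1]{BN}, where the indicator underestimates the error for small $k$.
\end{remark}

The proof locates $Y$ in the $k$-dimensional space of the sketch and transfers the result to $U_r$ by~\eqref{eq:coord}. It uses the excess-risk inequality and weighted concentration, following~\cite{RW}. It also uses the fact, familiar from~\cite{BLLT}, that many small eigenvalues contribute to $K$ almost a multiple of the identity. The transfer step produces the numerators $\lambda_j^2$, and a weighted estimate for inverse Wishart matrices produces the dependence on $k-r$.

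\subsection{Size of the sketch}

\begin{corollary}\label{cor:reg}
Suppose that, for some $L\ge1$ and $c\ge1$,
\begin{equation}\label{eq:reg}
\sum_{i\le r}\frac{\tau}{\lambda_i}\le cL,\qquad \frac{L\tau}{c}\le\cE^*\le cL\tau,\qquad 1-\frac{\lambda_j}{\lambda_i}\ge\frac1c\min\Bigl\{1,\frac{j-i}{L}\Bigr\}\quad(i\le r<j).
\end{equation}
Let $0<\varepsilon\le1$ and $t\ge1$. A Gaussian sketch with $k\ge r+C_c\,tL/\varepsilon$ rows gives $\cE(U_r)\le(1+\varepsilon)\cE^*$ with probability at least $1-e^{-t}$, where $C_c$ depends only on $c$.
\end{corollary}

Table~\ref{tab} lists the resulting sizes for common spectra. Its last row describes snapshots with a long flat noise floor.

\begin{table}[ht]
\centering
\caption{Numbers of rows sufficient for $\cE(U_r)\le(1+\varepsilon)\cE^*$ with probability $0.99$. The constants depend only on $q$, $b$ and $\alpha$.}\label{tab}
\smallskip
\begin{tabular}{|l|l|}\hline
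Spectrum & $k$\\ \hline
arbitrary & $r+\mathcal{O}((d+1)/\varepsilon^2)$\\
$\lambda_{l+1}\le q\lambda_l$ for all $l$, with $q<1$ & $r+\mathcal{O}(1/\varepsilon)$\\
$\lambda_l=\exp(-bl^\alpha)$, with $b>0$, $0<\alpha\le1$, $N\ge2r$ & $r+\mathcal{O}(r^{1-\alpha}/\varepsilon)$\\
$\lambda_l=l^{-\alpha}$, with $\alpha>1$, $N\ge2r$ & $\mathcal{O}(r/\varepsilon)$\\
$\lambda_{r+1}=\dots=\lambda_N$, with $N-r\ge r/\varepsilon^2$ & $\mathcal{O}(r)$\\ \hline
\end{tabular}
\end{table}

\section{Lower bounds}\label{sec:lower}

In this section $\K=\R$. A \emph{sketching method with $k$ rows} consists of a random matrix $\bTheta\in\R^{k\times n}$, whose law does not depend on the snapshots, and a measurable rule that computes $\bT\in\R^{m\times r}$ from $\bTheta$ and $\bTheta\bU_m$. Its output is $\range(\bU_m\bT)$. The method may depend on the spectrum $\lambda=(\lambda_1,\dots,\lambda_N)$. With $\bQ=I$ and $m=N$, let
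\[
\mathfrak{R}_k(\lambda)=\liminf_{n\to\infty}\ \inf_{\text{methods}}\ \sup_{\bU_m}\ \bigl(\E\,\cE(\range(\bU_m\bT))-\cE^*\bigr),
\]
where the supremum is over the snapshot matrices with spectrum $\lambda$.

\begin{theorem}\label{thm:lower}
Let $k\ge r$, and let $h>0$ satisfy
\begin{equation}\label{eq:h}
\frac1k\sum_{i\le r}\frac{\tau^2}{\lambda_i-\tau+h}+\frac1k\sum_{j>r}\frac{\lambda_j^2}{\tau-\lambda_j+h}\le h.
\end{equation}
Put $\cI=\{i\le r:\lambda_i\ge\lambda_{r+1}+h\}$ and $\cJ=\{j>r:\lambda_j\le\lambda_r-h\}$. Then
\[
\mathfrak{R}_k(\lambda)\ge\frac1{4k}\sum_{i\in\cI}\sum_{j\in\cJ}\frac{\lambda_j^2}{\lambda_i-\lambda_j+h}.
\]
For the sketched method of snapshots with a Gaussian sketch, the right-hand side is a lower bound on $\E\,\cE(U_r)-\cE^*$ for every snapshot matrix with spectrum $\lambda$.
\end{theorem}

The proof integrates by parts on the orthogonal group. This idea is taken from Wahl's equivariant van Trees inequality~\cite{Wahl}, where it is applied to the loss of principal component analysis.

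\begin{corollary}\label{cor:lower}
Let $k>r$, let $g$ and $\Psi$ be computed from $\lambda$, and let $\lambda^+$ be obtained by adding $g$ to $\lambda_1,\dots,\lambda_r$.
\begin{itemize}
\item[(a)] If $k\ge2r$, then $\mathfrak{R}_k(\lambda^+)\ge\Psi/16$. If moreover $\lambda_r-\lambda_{r+1}\ge g$, then $\mathfrak{R}_k(\lambda)\ge\Psi/8$.
\item[(b)] If $k<2r$, multiply the first $r-p$ entries of $\lambda^+$ by $M$. For this spectrum and a Gaussian sketch,
\[
\liminf_{M\to\infty}\bigl(\E\,\cE(U_r)-\cE^*\bigr)\ge\frac1{16p}\sum_{r-p<i\le r}\ \sum_{j>r}\frac{\lambda_j^2}{\lambda_i-\lambda_j+g}.
\]
\end{itemize}
\end{corollary}

Passing from $\lambda$ to $\lambda^+$ leaves $\cE^*$ unchanged and increases neither $d$ nor $\Psi$. Hence, for a universal constant $C$, every spectrum and every $k\ge Cr$,
\[
\Psi/16\le\mathfrak{R}_k(\lambda^+)\le C\Psi,
\]
and the method of~\cite{BN} attains the upper bound. Some change of the spectrum is unavoidable here, because the excess error vanishes when all eigenvalues are equal.

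\begin{remark}
Take $\lambda_l=\exp(-bl^\alpha)$ as in Table~\ref{tab}, with $L=r^{1-\alpha}$ and $p\ge\max\{L,d\}$. The pairs with $r-L/2<i\le r<j\le r+L$ show that the lower bounds in Corollary~\ref{cor:lower} are at least a constant multiple of $(L/p)\,\cE^*$. Enlarging the leading eigenvalues preserves~\eqref{eq:reg}. So the oversampling $L/\varepsilon$ has the right order for the expected error of the method on the class~\eqref{eq:reg}.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}

With a Gaussian sketch, the oversampling needed by the sketched method of snapshots is determined by the local dimension $d$, which can be far smaller than $r$. The excess error is quadratic in the discarded eigenvalues, and for $k\ge Cr$ it is locally minimax up to a constant.

Several questions remain. We have not optimized the constants. Theorem~\ref{thm:main} relies on rotation invariance, so for Rademacher or Hadamard sketches only Proposition~\ref{prop:det} applies. For $k<2r$, our lower bound with the factor $1/(k-r)$ concerns the sketched method of snapshots, and its extension to all methods is open. Finally, our results concern the choice of the space $U_r$. A sketched Galerkin projection on this space has its own embedding requirements~\cite[Section~4]{BN} and may need more rows.

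\appendix
\section{Appendix}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, whose value may change between occurrences. A scalar added to a matrix stands for a multiple of the identity, and $\preceq$ is the positive semi-definite order.

\subsection*{Deterministic estimates}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $B=G\ad G$, so that $\|B-I\|\le\varepsilon$. Let $x_1,\dots,x_N$ be orthonormal eigenvectors of $\Lambda^{1/2}B\Lambda^{1/2}$ such that $U_r=\Lambda^{1/2}\operatorname{span}\{x_l\}_{l\le r}$. The eigenvalues satisfy $|\mu_l-\lambda_l|\le\varepsilon\lambda_l$. In the basis $v_l=\Lambda^{-1/2}x_l$, the forms $\Lambda$ and $B^{-1}$ are diagonal, with entries $1$ and $1/\mu_l$. We have $U_r^\perp=\operatorname{span}\{v_l\}_{l>r}$, and we put $V=\operatorname{span}\{v_l\}_{l\le r}$.

Let $\nu_{r+1}\ge\dots\ge\nu_N$ be the eigenvalues of the compression of $\Lambda$ to $U_r^\perp$. Their sum is $\cE(U_r)$, and the min-max principle gives $\nu_j\le\mu_j/(1-\varepsilon)\le\kappa\lambda_j$. For $v\in V$ and $z\in U_r^\perp$,
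\[
v\ad\Lambda v\ge\mu_r\,v\ad B^{-1}v\ge\frac{\lambda_r}{\kappa}\|v\|^2,\qquad |v\ad z|=\bigl|v\ad\bigl(I-(1-\varepsilon^2)B^{-1}\bigr)z\bigr|\le\varepsilon\|v\|\|z\|.
\]
The sum of $V$ and the span of the first $j-r$ eigenvectors of the compression has dimension $j$. It therefore contains a vector $v+z\ne0$ with $(v+z)\ad\Lambda(v+z)\le\lambda_j\|v+z\|^2$. Since $v\ad\Lambda z=0$,
\[
(\lambda_r/\kappa-\lambda_j)\|v\|^2+(\nu_j-\lambda_j)\|z\|^2\le2\varepsilon\lambda_j\|v\|\|z\|.
\]
If $\lambda_r/\kappa>\lambda_j$, this forces $z\ne0$ and $(\nu_j-\lambda_j)(\lambda_r/\kappa-\lambda_j)\le\varepsilon^2\lambda_j^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
From $\lambda_i-\tau+g\ge\min\{1,g/(2\omega)\}(\lambda_i+\omega)$ we get $g_1\le(\omega d/p)\max\{1,2\omega/g\}$. Also $g_2\le S/(pg)$. As $g_1,g_2\le g$ and $d\le p$,
\begin{equation}\label{eq:gup}
g_1\le\omega\sqrt{2d/p},\qquad g_2\le\sqrt{S/p},\qquad g\le3\omega .
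\end{equation}
It remains to note that $\Psi\le Sg_1/\omega^2$, that $S\le\omega\cE^*$, and that $\Psi\le rg_2$.
\end{proof}

\subsection*{Gaussian estimates}

In this part and in the proof of Theorem~\ref{thm:main}, Gaussian matrices have entries of variance $1/p$. For $t\ge1$ let $|X|_t=(\E|X|^t)^{1/t}$. We call an event \emph{likely} if its probability is at least $1-Ce^{-t}$. By Markov's inequality, $|X|\le e|X|_t$ is likely.

We use two standard facts, whose complex versions follow by separating real and imaginary parts. For a Gaussian matrix $\Xi$ and fixed matrices $A$ and $B$, Propositions~10.1 and~10.3 of~\cite{HMT} give
\begin{equation}\label{eq:chevet}
\begin{aligned}
\sqrt p\,\bigl|\|A\Xi B\|\bigr|_t&\lesssim\|A\|_F\|B\|+\|A\|\|B\|_F+\sqrt t\,\|A\|\|B\|,\\
\sqrt p\,\bigl|\|A\Xi B\|_F\bigr|_t&\lesssim\|A\|_F\|B\|_F+\sqrt t\,\|A\|\|B\|.
\end{aligned}
\end{equation}
For a Gaussian vector $\xi$ with identity covariance and a fixed $M\succeq0$, Lemma~1 of~\cite{LM} gives
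\begin{equation}\label{eq:lm}
|\xi\ad M\xi-\tr M|_t\lesssim\sqrt t\,\|M\|_F+t\|M\|\lesssim\tr M+t\|M\|.
\end{equation}
The first lemma is a weighted form of the covariance bound of Koltchinskii and Lounici~\cite{KL}.

\begin{lemma}\label{lem:quad}
Let $\Xi$ be Gaussian, let $P,M\succeq0$ be fixed, and put $E=\Xi M\Xi\ad-p^{-1}\tr M$ and $u=\tr P+t\|P\|$. Then
\[
\bigl|\|P^{1/2}EP^{1/2}\|\bigr|_t\lesssim p^{-1}\bigl(\|M\|_F\sqrt{u\|P\|}+u\|M\|\bigr).
\]
If $\Xi$ has $p$ rows and $t\le p$, then also $\bigl|\|E\|_F\bigr|_t\lesssim\|M\|_F$.
\end{lemma}

\begin{proof}
Let $\tilde\Xi$ be an independent copy of $\Xi$. By Jensen's inequality we may replace $E$ by $\Xi M\Xi\ad-\tilde\Xi M\tilde\Xi\ad$. The substitution $(\Xi\pm\tilde\Xi)/\sqrt2$ shows that this matrix has the law of $\Xi M\tilde\Xi\ad+\tilde\Xi M\Xi\ad$. Put $B=M\tilde\Xi\ad P^{1/2}$. Given $B$, the bound~\eqref{eq:chevet} for $\|P^{1/2}\Xi B\|$ is at most $Cp^{-1/2}(\sqrt u\,\|B\|+\|P\|^{1/2}\|B\|_F)$. By~\eqref{eq:chevet} again,
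\[
\sqrt p\,\bigl|\|B\|\bigr|_t\lesssim\sqrt u\,\|M\|+\|P\|^{1/2}\|M\|_F,\qquad \sqrt p\,\bigl|\|B\|_F\bigr|_t\lesssim\sqrt u\,\|M\|_F .
\]
This proves the first claim. For the second, apply the Frobenius bound in~\eqref{eq:chevet} twice to $\Xi M\tilde\Xi\ad$.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $X$ be a $(p+r)\times r$ Gaussian matrix, with $p\ge4$, and let $W=X\ad X$.
\begin{itemize}
\item[(a)] For every fixed $M\succeq0$, we have $|\tr MW^{-1}|_{p/4}\lesssim\tr M$.
\item[(b)] There is a universal $c_0>0$ with the following property. If $P\succ0$ is diagonal, $\beta\ge\max\{1,\|P\|\}$ and $\tr P+t\beta\le c_0p/\beta$, then $\|P^{1/2}(W^{-1}-I)P^{1/2}\|\le1/8$ is likely.
\end{itemize}
\end{lemma}

\begin{proof}
For a unit vector $v$, the variable $v\ad W^{-1}v$ has the law of $p/\chi^2_{p+1}$ in the real case and of $2p/\chi^2_{2p+2}$ in the complex case. Hence $|v\ad W^{-1}v|_{p/4}\lesssim1$, and Minkowski's inequality gives~(a). Taking a maximum over a $1/4$-net with at most $9^{2p}$ points, we also see that the norm of any fixed principal submatrix of $W^{-1}$ of order at most $p$ is bounded in $L^{p/4}$ by a universal constant.

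For (b), let $\eta>0$ be a small constant, and take $c_0$ small in terms of $\eta$. In particular $t\le p/4$. Split the indices into $\cM=\{i:P_{ii}\ge\eta\}$ and its complement $\cH$. Then $q:=\#\cM\le c_0p/(\eta\beta)\le p$. We bound the three blocks separately.

Order $\cH$ by decreasing $P_{ii}$ and cut it into consecutive groups of size $p$, the last possibly smaller. The maxima of $P_{ii}$ over the groups add up to at most $\eta+\tr P/p\le2\eta$. The norm of a positive semi-definite matrix is at most the sum of the norms of its diagonal blocks. So it is likely that
\begin{equation}\label{eq:HH}
\|P_\cH^{1/2}(W^{-1})_{\cH\cH}P_\cH^{1/2}\|\lesssim\eta .
\end{equation}
Subtracting $P_\cH$ changes this norm by at most $\eta$.

Next, $(W^{-1})_{\cM\cM}=V^{-1}$, where $V=X_\cM\ad(I-X_\cH X_\cH^\dagger)X_\cM$ is the Gram matrix of a $(p+q)\times q$ Gaussian matrix. By Lemma~\ref{lem:quad} it is likely that
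\[
\|P_\cM^{1/2}(V-I)P_\cM^{1/2}\|\le\zeta:=C\sqrt{c_0}+c_0/\eta .
\]
Then $\|V-I\|\le\zeta/\eta\le1/2$. The identity $V^{-1}-I=-(V-I)+(V-I)V^{-1}(V-I)$ bounds the $\cM\cM$ block by $\zeta+2\zeta^2/\eta\le2\zeta$.

Finally, the $\cH\cM$ block equals $-AX_\cM B$, with $A=P_\cH^{1/2}X_\cH^\dagger$ and $B=V^{-1}P_\cM^{1/2}$. Given $X_\cH$, the matrices $X_\cH^\dagger X_\cM$ and $V$ are independent, so~\eqref{eq:chevet} applies conditionally on $X_\cH$ and $V$. Since $(W_{\cH\cH})^{-1}\preceq(W^{-1})_{\cH\cH}$, part~(a) and~\eqref{eq:HH} make $\|A\|\lesssim1$ and $\|A\|_F^2\lesssim\tr P$ likely. Also $\|B\|^2\le4\beta$ and $\|B\|_F^2\le4\tr P$. So it is likely that this block has norm at most $C\sqrt{\beta(\tr P+t)/p}\le C\sqrt{c_0}$. Choosing $\eta$ and then $c_0$ small enough proves~(b).
\end{proof}

\begin{lemma}\label{lem:edge}
There is a universal $c_0>0$ with the following property. Let $\Gamma$ be Gaussian with $p$ rows, and let $\Sigma$ be diagonal with $0\preceq\Sigma\preceq1-a$, where $0<a\le1$. If $\tr\Sigma^2(I-\Sigma)^{-1}+t/a\le c_0pa$, then $\|\Gamma\Sigma\Gamma\ad\|\le1+p^{-1}\tr\Sigma$ is likely.
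\end{lemma}

\begin{proof}
We have $\|\Sigma\|_F^2\le c_0pa$ and $t/p\le c_0a^2$. Again choose $\eta$ small and then $c_0$ small. Let $\cL=\{j:\Sigma_{jj}\le\eta\}$, let $\cM$ be its complement, and put $E=\Gamma_\cL\Sigma_\cL\Gamma_\cL\ad-p^{-1}\tr\Sigma_\cL$. By Lemma~\ref{lem:quad} and~\eqref{eq:lm}, it is likely that
\[
\|E\|\le C(\sqrt{c_0}+\eta)\le\tfrac12,\qquad \|E\|_F^2\lesssim c_0pa,\qquad |\tr E|\lesssim\|\Sigma\|_F\sqrt{t/p}\le c_0pa .
\]
Then $M=(I-E)^{-1}\preceq I+E+2E^2$ satisfies $\|M\|\le2$ and $p^{-1}\tr M\le1+a/2$.

Given $\Gamma_\cL$, apply Lemma~\ref{lem:quad} to $\Gamma_\cM\ad$, with this $M$ and with $P=(I-\Sigma_\cM)^{-1}$. Here $\|P\|\le1/a$ and $u\le c_0pa/\eta^2$, so the weighted deviation is likely to be at most $C\sqrt{c_0}/\eta\le1/2$. Therefore
\[
\Gamma_\cM\ad M\Gamma_\cM\preceq1+\tfrac a2+\tfrac12(I-\Sigma_\cM)\preceq2-\Sigma_\cM\preceq\Sigma_\cM^{-1}.
\]
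This is equivalent to $\Gamma_\cM\Sigma_\cM\Gamma_\cM\ad\preceq I-E$, which proves the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Assume $p\ge C_*(d+t)$. The universal constants $\eta$, $c_1$, $c_2$ (small) and $C_*$ (large) are fixed below, in this order. It suffices to show that \eqref{eq:m1}--\eqref{eq:m4} are likely, since $t$ can then be replaced by $t+\log C$.

We multiply $G$ by $\sqrt{k/p}$, so that its entries have variance $1/p$. This leaves $U_r$ unchanged, and $\sum_{l>r}\mu_l$ becomes $(k/p)\Delta^{\mathrm{POD}}$. Split $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $G=[G_1\ G_2]$ after the index $r$. In an orthonormal basis of $\K^k$ that depends only on $G_1$,
\[
G=\begin{bmatrix}R&\Xi\\0&\Gamma\end{bmatrix},\qquad
K=\begin{bmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{bmatrix}
=\begin{bmatrix}R\Lambda_1R\ad+\Xi\Lambda_2\Xi\ad&\Xi\Lambda_2\Gamma\ad\\ \Gamma\Lambda_2\Xi\ad&\Gamma\Lambda_2\Gamma\ad\end{bmatrix}.
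\]
The matrices $R$, $\Xi$, $\Gamma$ are independent, $\Xi$ and $\Gamma$ are Gaussian with $r$ and $p$ rows, and $W=R\ad R=G_1\ad G_1$ is as in Lemma~\ref{lem:inv}. We split vectors after the index $r$ as $y=(y',y'')$.

\paragraph{Step 1: weights.}
Equation~\eqref{eq:g} gives $g\ge\tau/\sqrt p$ and $g(\tau+g)\ge S/p$. The latter implies $g\ge\omega/2$ if $\omega>\tau$. Moreover $g(\lambda_i-\lambda_j+g)\le(\lambda_i-\tau+g)(\tau-\lambda_j+g)$ for $i\le r<j$. Hence
\begin{equation}\label{eq:glow}
g\ge\frac{\omega}{2\sqrt p},\qquad \Psi\ge\frac{p\,g\,g_1g_2}{\omega^2}\ge\frac{pg^2}{2\omega^2}\min\{g_1,g_2\}.
\end{equation}
Define
\[
\gamma=\frac{12}{c_1}\bigl(g+\omega\sqrt{t/p}\bigr),\qquad \rho=\tau+\gamma,\qquad s=\frac{\cE^*}{p},\qquad \delta_l=|\lambda_l-\tau|+\gamma,
\]
and let $D_1=\operatorname{diag}(\delta_i)_{i\le r}$ and $D_2=\operatorname{diag}(\delta_j)_{j>r}=\rho-\Lambda_2$. Then $\rho\ge\omega$, and $\gamma\le48\omega/c_1$ by~\eqref{eq:gup}. We claim that
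\begin{equation}\label{eq:adm}
\rho^2\tr D_1^{-1}+\tr\Lambda_2^2D_2^{-1}+t\rho^2/\gamma\le c_1p\gamma .
\end{equation}
The middle term is at most $pg_2\le c_1p\gamma/12$. If $\gamma\le\tau$, then $\rho\le2\omega$, and the other terms are at most $4pg_1$ and $4t\omega^2/\gamma$. Each of these is at most $c_1p\gamma/3$. If $\gamma>\tau$, then $\rho\le2\gamma$, $\gamma\ge\omega$ and $\delta_i\ge(\lambda_i+\omega)/2$. The other terms are then at most $384\gamma d/c_1$ and $4t\gamma$, and~\eqref{eq:adm} holds for large $C_*$. In particular,
\[
S\le c_1p\gamma\rho\le c_1p\rho^2,\qquad t\le c_1p .
\]

\paragraph{Step 2: likely events.}
Put
\[
H_1=RD_1R\ad,\qquad H_2=s+\rho-K_{22},\qquad K_0=G_1\Lambda_1G_1\ad .
\]
We show that \eqref{eq:E1}--\eqref{eq:E5} below are likely. Lemma~\ref{lem:inv}(b), with $P=\rho D_1^{-1}$ and $\beta=\rho/\gamma$, gives
\begin{equation}\label{eq:E1}
W^{-1}=I+\rho^{-1}D_1^{1/2}JD_1^{1/2},\qquad \|J\|\le\tfrac18 .
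\end{equation}
The matrix $H_1^{-1}$ has the same eigenvalues as $D_1^{-1/2}W^{-1}D_1^{-1/2}=D_1^{-1}+J/\rho$. With Lemma~\ref{lem:inv}(a), this gives
\begin{equation}\label{eq:H1}
H_1\succeq\gamma/2,\qquad \tr H_1^{-1}\lesssim\tr D_1^{-1}.
\end{equation}
Since $RW^{-1}R\ad=I$ and $|\tau-\gamma|\le\rho$,
\begin{equation}\label{eq:head}
R\Lambda_1R\ad-(\tau-\gamma)=R\bigl[D_1-(\tau-\gamma)(W^{-1}-I)\bigr]R\ad\succeq\tfrac78H_1 .
\end{equation}
Given $R$, apply Lemma~\ref{lem:quad} to $\Xi$, with $P=H_1^{-1}$ and $M=\Lambda_2$. By~\eqref{eq:adm} and~\eqref{eq:H1} we have $u\lesssim c_1p\gamma/\rho^2$, so $\Xi\Lambda_2\Xi\ad\succeq s-Cc_1H_1$. For small $c_1$,
\begin{equation}\label{eq:E2}
K_{11}\succeq s+\tau-\gamma+\tfrac12H_1 .
\end{equation}

Next let $\tilde\Lambda=\Lambda_2+\Lambda_2^2D_2/(2\rho^2)$ and $\theta=\rho-\gamma/4$. Then $\tilde\Lambda\preceq2\Lambda_2$, $\theta-\tilde\Lambda\succeq D_2/4$ and $p^{-1}\tr\tilde\Lambda\le s+c_1\gamma/2$. By~\eqref{eq:adm}, Lemma~\ref{lem:edge} applies to $\Sigma=\tilde\Lambda/\theta$ with $a=\gamma/(4\theta)$. It gives $\Gamma\tilde\Lambda\Gamma\ad\preceq s+\rho-\gamma/8$, that is,
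\begin{equation}\label{eq:E3}
H_2\succeq\frac\gamma8+\frac1{2\rho^2}\,\Gamma\Lambda_2^2D_2\Gamma\ad .
\end{equation}

Given $G_1$, apply Lemma~\ref{lem:quad} to $G_2$ with $P=(K_0+\rho)^{-1}$. Here $\|P\|\le1/\rho$, and $\tr P\le p/\rho+\frac87\tr H_1^{-1}\lesssim p/\rho$ by~\eqref{eq:head}. The weighted deviation is thus at most $C\rho^{-1}(\|M\|_F/\sqrt p+\|M\|)$. Let $\cL=\{j>r:\lambda_j\le\eta\rho\}$, and note that $0\le s-p^{-1}\tr\Lambda_\cL\le S/(p\eta\rho)\le c_1\rho/\eta$. Taking $M=\Lambda_\cL$ (padded with zeros) and $M=\Lambda_2^2$, we get, for $\eta$ and then $c_1$ small,
\begin{equation}\label{eq:E4}
\pm\bigl(G_\cL\Lambda_\cL G_\cL\ad-s\bigr)\preceq\tfrac14(K_0+\rho),\qquad G_2\Lambda_2^2G_2\ad\preceq C\rho\,(K_0+\rho).
\end{equation}
Lastly, \eqref{eq:chevet} and~\eqref{eq:lm} give
\begin{equation}\label{eq:E5}
\|\Gamma\Lambda_2\|\lesssim\rho,\qquad \|\Gamma\Lambda_2\|_F^2\lesssim S,\qquad |\tr K_{22}-\cE^*|\lesssim\sqrt{tS/p}.
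\end{equation}

Now $\eta$ and $c_1$ are fixed, so $\rho\lesssim\omega$. In Steps 3--6 we work on the above events. By~\eqref{eq:E4}, every unit vector $y\in\K^k$ satisfies
\begin{equation}\label{eq:two}
\tfrac34\,y\ad K_0y-\tfrac\rho4\ \le\ y\ad Ky-s\ \le\ \tfrac54\,y\ad K_0y+\tfrac\rho4+\tfrac1{\eta\rho}\|\Lambda_2G_2\ad y\|^2 .
\end{equation}

\paragraph{Step 3: position of $Y$.}
Let $h_1,\dots,h_r$ be the eigenvalues of $H_1$, and let $\tilde h_1\le\dots\le\tilde h_p$ be those of $H_2$. Set $\lambda_j=0$ and $\delta_j=\rho$ for $j>N$. We first show that
\begin{equation}\label{eq:eig}
\tilde h_b\gtrsim\delta_{r+b}\qquad(1\le b\le p).
\end{equation}
Take a unit vector $z\in\K^p$ orthogonal to the first $b-1$ columns of $\Gamma$ (to all columns, if there are fewer), and put $x=\|\Lambda_2\Gamma\ad z\|^2/\rho^2$. By~\eqref{eq:E3}, $z\ad H_2z\ge x\delta_{r+b}/2$. By~\eqref{eq:two} with $y=(0,z)$, $z\ad H_2z\ge\rho(3/4-x/\eta)$. Use the first bound if $x\ge\eta/4$ and the second otherwise. The min-max principle gives~\eqref{eq:eig}.

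Let $\Pi$ be the orthogonal projector onto $Y$. Define
\[
\cY=\tr H_1(I-\Pi_{11})+\tr H_2\Pi_{22},\qquad \cG=\tr K\Pi-\tr K_{11}\ge0,\qquad \cT_1=\sum_{a,b}\frac{|(K_{12})_{ab}|^2}{h_a+\tilde h_b},
\]
where entries are taken in eigenbases of $H_1$ and $H_2$. Since $\Pi$ is a projector, $\Pi_{12}\Pi_{21}\preceq I-\Pi_{11}$ and $\Pi_{21}\Pi_{12}\preceq\Pi_{22}$. Hence $\sum_{a,b}(h_a+\tilde h_b)|(\Pi_{12})_{ab}|^2\le\cY$. Put $\ell=\tr(I-\Pi_{11})=\tr\Pi_{22}$. By~\eqref{eq:E2} and the Cauchy--Schwarz inequality,
\[
\cG=-\tr K_{11}(I-\Pi_{11})+\tr K_{22}\Pi_{22}+2\operatorname{Re}\tr K_{12}\Pi_{21}\le-\tfrac12\cY+2\gamma\ell+2\sqrt{\cT_1\cY}.
\]
Let $n_1$ and $n_2$ count the eigenvalues below $8\gamma$ of $H_1$ and of $H_2$. Then $\ell\le\min\{n_1,n_2\}+\cY/(8\gamma)$, and we conclude that
\begin{equation}\label{eq:Y}
\cG+\cY\lesssim\cT_1+\gamma\min\{n_1,n_2\}.
\end{equation}

\paragraph{Step 4: operator norm.}
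By interlacing, $\mu_{r+1}\le\|K_{22}\|\le s+\rho$. So~\eqref{eq:two} and~\eqref{eq:E4} give
\[
y\ad K_0y\le2\rho\|y\|^2,\qquad \|\Lambda_2G_2\ad y\|\lesssim\rho\|y\|\qquad(y\in Y^\perp).
\]
Let $w\in U_r^\perp$ be a unit vector, and put $a=\|\Lambda_1^{1/2}w'\|$ and $y=G\Lambda w$. By~\eqref{eq:coord}, $y\in Y^\perp$. From $\|y\|^2=y\ad G_1\Lambda_1w'+y\ad G_2\Lambda_2w''$ we get
\begin{equation}\label{eq:ynorm}
\|y\|\le\sqrt{2\rho}\,a+C\rho .
\end{equation}
The vector $z=G_1W^{-1}w'$ satisfies $G_1\ad z=w'$, so $z\ad K_0z=a^2$. By~\eqref{eq:E1}, $\|z\|^2\le2+a^2/(8\rho)$. By~\eqref{eq:E4}, $\|\Lambda_2G_2\ad z\|^2\lesssim\rho(a^2+\rho)$. Therefore
\[
a^2=z\ad y-z\ad G_2\Lambda_2w''\le\tfrac12a^2+C\sqrt\rho\,a+C\rho ,
\]
and so $a^2\lesssim\rho$. Thus $w\ad\Lambda w\le a^2+\tau\lesssim\omega$, which is~\eqref{eq:m4}. With~\eqref{eq:ynorm} we also obtain
\begin{equation}\label{eq:A}
\|G\Lambda w\|\lesssim\rho\|w\|\qquad(w\in U_r^\perp).
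\end{equation}
If $\gamma\le\tau/4$, then~\eqref{eq:E2} and interlacing give $\mu_r\ge s+\tau-\gamma\ge s+\frac35\rho$. Since $y\ad K_0y\le\|\Lambda_1G_1\ad y\|^2/\tau$, the upper bound in~\eqref{eq:two} yields
\begin{equation}\label{eq:B}
\|\Lambda G\ad y\|\gtrsim\rho\|y\|\qquad(y\in Y,\ \gamma\le\tau/4).
\end{equation}

\paragraph{Step 5: from $Y$ to $U_r$.}
Let $Z$ be the orthogonal projector onto $U_r$. Let $\cH=\{i\le r:\lambda_i\ge\rho/2\}$, and let $I_\cH$ be the corresponding coordinate projector. For $i\in\cH$ we have $\delta_i\le3\lambda_i$. An index $i\le r$ outside $\cH$ can exist only if $\gamma>\tau$, and it has $\delta_i\le2\gamma$. Put
\[
F=\Lambda_1^{-1}R^{-1}\Xi\Lambda_2,\qquad \cT_0=\|I_\cH\Lambda_1^{1/2}F\|_F^2 .
\]
For $w\in U_r^\perp$ and $y=G\Lambda w$, we have $w'=\Lambda_1^{-1}R^{-1}y'-Fw''$. Using $R^{-1}=W^{-1}R\ad$ and~\eqref{eq:E1},
\[
I_\cH D_1^{1/2}w'=I_\cH\bigl(\Lambda_1^{-1}+\rho^{-1}D_1\Lambda_1^{-1}J\bigr)\,D_1^{1/2}R\ad y'-I_\cH D_1^{1/2}Fw''.
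\]
The matrix multiplying $D_1^{1/2}R\ad y'$ has norm at most $3/\rho$. Sum the squared norms over an orthonormal basis of $U_r^\perp$. By~\eqref{eq:A}, the corresponding vectors $y$ satisfy $\sum yy\ad\preceq C\rho^2(I-\Pi)$. Hence
\begin{equation}\label{eq:top}
\sum_{i\in\cH}\delta_i(1-Z_{ii})\lesssim\cY+\cT_0 .
\end{equation}

Suppose that $\gamma>\tau/4$. Since $\sum_{j>r}Z_{jj}=\sum_{i\le r}(1-Z_{ii})$, formula~\eqref{eq:excess} gives $\cX\le5\sum_{i\le r}\delta_i(1-Z_{ii})$. The indices outside $\cH$ contribute at most $4\gamma^2\tr D_1^{-1}$ to this sum.

Suppose that $\gamma\le\tau/4$, so that $\cH=\{1,\dots,r\}$. For $u=\Lambda G\ad y$ with $y\in Y$, we have $u''=F\ad u'+\Lambda_2\Gamma\ad y''$. Sum over an orthonormal basis of $U_r$. By~\eqref{eq:B}, $\sum yy\ad\preceq C\rho^{-2}\Pi$, and~\eqref{eq:E3} gives
\[
\sum_{j>r}\delta_jZ_{jj}\lesssim\rho\|F\|_F^2+\rho^{-2}\tr\bigl(\Gamma\Lambda_2^2D_2\Gamma\ad\Pi_{22}\bigr)\lesssim\cT_0+\cY .
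\]
In both cases, \eqref{eq:excess}, \eqref{eq:Y} and~\eqref{eq:top} imply
\begin{equation}\label{eq:master}
\cX+\cG\lesssim\cT_0+\cT_1+\cB,\qquad \cB:=\gamma\min\{n_1,n_2\}+\mathbf 1_{\{\gamma>\tau/4\}}\,\gamma^2\tr D_1^{-1}.
\end{equation}

\paragraph{Step 6: size of the three terms.}
We show that it is likely that
\begin{equation}\label{eq:goal}
\cT_0+\cT_1+\cB\lesssim\Psi+\min\bigl\{t\Psi,\sqrt{t/p}\;\cE^*\bigr\}.
\end{equation}

We begin with $\cB$. We have $n_1\le8\gamma\tr H_1^{-1}$ and $\tr D_1^{-1}\le pg_1/\omega^2$, so $\cB\lesssim\gamma^2pg_1/\omega^2$. By~\eqref{eq:eig}, $\tilde h_b<8\gamma$ implies $\delta_{r+b}\lesssim\gamma$. Choose $c_2\le1/5$ so that, when $\gamma\le c_2\rho$, it also implies $\lambda_{r+b}\ge\rho/2$.
\begin{itemize}
\item If $\gamma\le c_2\rho$, then $\gamma\le\tau/4$ and $\cB\le\gamma n_2$. Moreover $n_2\lesssim\gamma\rho^{-2}\tr\Lambda_2^2D_2^{-1}\le\gamma pg_2/\omega^2$ and $n_2\le2\cE^*/\rho$.
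\item If $\gamma>c_2\rho$, then $g+\omega\sqrt{t/p}>c_1c_2\omega/12$. For large $C_*$ this forces $g\ge3\omega\sqrt{(d+t)/p}$. By~\eqref{eq:gup}, $g_1\le g/2\le g_2$.
\end{itemize}
In both cases, \eqref{eq:glow} gives
\[
\cB\lesssim\gamma^2p\min\{g_1,g_2\}/\omega^2\lesssim(\gamma/g)^2\Psi\lesssim t\Psi .
\]
If $g\ge\omega\sqrt{t/p}$, then $\gamma\lesssim g$ and $\cB\lesssim\Psi$. Otherwise we are in the first case, and $\cB\le2\gamma\cE^*/\rho\lesssim\sqrt{t/p}\,\cE^*$.

Given $R$ and $\Gamma$, the sum $\cT=\cT_0+\cT_1$ is a positive semi-definite quadratic form in $\Xi$. The bounds \eqref{eq:E1}, \eqref{eq:H1}, \eqref{eq:E5} and~\eqref{eq:eig} are statements about $R$ and $\Gamma$ alone. We condition on values for which they hold, and write $\E_\Xi$ for the remaining expectation. Let
\[
\psi(x)=\frac1p\sum_{j>r}\frac{\lambda_j^2}{x+\delta_j},\qquad v_i=(W^{-1})_{ii},
\]
so that $\sum_{i\le r}\psi(\delta_i)\le\Psi$. With $z_b$ the unit eigenvectors of $H_2$,
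\[
\E_\Xi\cT_1=\frac1p\sum_{a,b}\frac{\|\Lambda_2\Gamma\ad z_b\|^2}{h_a+\tilde h_b}\lesssim\sum_a\psi(h_a).
\]
Indeed, if $\lambda_{r+b}\ge\rho/2$, the numerator is at most $C\lambda_{r+b}^2$ and~\eqref{eq:eig} applies. For the other $b$ we have $\tilde h_b\gtrsim\rho\ge\|D_2\|$, and the numerators add up to at most $CS$.

The numbers $1/h_a$ are the eigenvalues of a Hermitian matrix with diagonal entries $v_i/\delta_i$, and $x\mapsto\psi(1/x)$ is concave. Hence
\[
\sum_a\psi(h_a)\le\sum_{i\le r}\psi(\delta_i/v_i)\le\sum_{i\le r}(1+v_i)\psi(\delta_i).
\]
Since $\delta_i+\delta_j\le5\lambda_i$ for $i\in\cH$ and $j>r$, we also have
\[
\E_\Xi\cT_0=\frac Sp\sum_{i\in\cH}\frac{v_i}{\lambda_i}\le5\sum_{i\le r}v_i\psi(\delta_i).
\]
By Lemma~\ref{lem:inv}(a), it is likely that $\E_\Xi\cT\lesssim\Psi$.

Furthermore $\|I_\cH\Lambda_1^{-1/2}R^{-1}\|^2\le3/\rho$ by~\eqref{eq:E1}. Together with~\eqref{eq:H1} and~\eqref{eq:E5}, this shows that $\cT\lesssim(\rho^2/\gamma)\|\Xi\|_F^2$ for every $\Xi$. As a form in $\sqrt p\,\Xi$, therefore, $\cT$ has trace at most $C\Psi$ and norm at most $C\min\{\Psi,\rho^2/(p\gamma)\}$. Since $t\rho^2/(p\gamma)\lesssim\omega\sqrt{t/p}$ and $\omega\le\sqrt S\le\cE^*$, the bound~\eqref{eq:lm} completes the proof of~\eqref{eq:goal}.

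Now \eqref{eq:m1} and~\eqref{eq:m2} follow from \eqref{eq:master}, \eqref{eq:goal} and Proposition~\ref{prop:psi}. So does~\eqref{eq:m3}, in view of~\eqref{eq:E5} and the identity $(k/p)\Delta^{\mathrm{POD}}=\tr K_{22}-\cG$.

\paragraph{Step 7: expectation.}
We need a crude bound that holds for every realization. Put
\[
\alpha=\|W^{-1}\|,\qquad \beta=\|G_2\Lambda_2G_2\ad-s\|,\qquad \zeta=\|G_2\Lambda_2\|.
\]
Then $\mu_{r+1}\le s+\beta$, so $y\ad K_0y\le2\beta\|y\|^2$ on $Y^\perp$. For $w$, $y$ and $a$ as in Step~4, this gives $\|y\|\le\sqrt{2\beta}\,a+\zeta$. The number $b=\|\Lambda_1w'\|$ satisfies $a^2\le\min\{b,b^2/\lambda_r\}$ and $b\le\sqrt\alpha\,(\|y\|+\zeta)$. It follows that $b\le b_0:=2\alpha\beta+4\sqrt\alpha\,\zeta$, and that
\[
\cX\le\tr\Lambda_1(I-Z)_{11}\le r\min\{b_0,b_0^2/\lambda_r\}.
\]
For $p\ge32$, Lemmas~\ref{lem:quad} and~\ref{lem:inv}(a) and~\eqref{eq:chevet} give $|b_0|_4\lesssim k^2\sqrt S$. On the other hand, $\Psi\ge S/(p(\lambda_r+3\sqrt S))$ by~\eqref{eq:gup}. Hence $|\cX|_2\lesssim k^6\Psi$.

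If $p\ge C(d+\log k)$ with $C$ large enough, then~\eqref{eq:m1} is available for all $1\le t\le t_0:=12\log k$. Integrating this tail bound and using the Cauchy--Schwarz inequality on the exceptional event at $t_0$, we get $\E\cX\lesssim\Psi+|\cX|_2\,e^{-t_0/2}\lesssim\Psi$. \qed

\subsection*{Sketch sizes}

\begin{proof}[Proof of Corollary~\ref{cor:reg} and of Table~\ref{tab}]
Let $p\ge L$. By~\eqref{eq:reg}, $S\le cL\tau^2$, so $\omega\le\sqrt c\,\tau$ and $d\le c^{3/2}L$. At most $l$ pairs $i\le r<j$ have $j-i=l$, and always $\lambda_j^2/\lambda_i\le\tau$. Thus
\[
\Psi\le\frac cp\sum_{i\le r<j}\frac{\lambda_j^2}{\lambda_i}\max\Bigl\{1,\frac L{j-i}\Bigr\}\le\frac{c(c^2+1)L^2\tau}{p}\le\frac{2c^4L}{p}\,\cE^*,
\]
and the corollary follows from~\eqref{eq:m1}.

The first row of the table is~\eqref{eq:m2}. In the second row, \eqref{eq:reg} holds with $L=1$ and $c=1/(1-q)$. In the third and fourth rows take $L=r^{1-\alpha}$ and $L=r$. Up to constants depending on $b$ and $\alpha$, the quantity $\log(\lambda_l/\lambda_{l+1})$ is at least $1/L$ for $l<2r$ and at most $1/L$ for $l\ge r/2$. This gives all of~\eqref{eq:reg} except the upper bound on $\cE^*$, which follows by comparison with an integral. In the last row, Proposition~\ref{prop:psi} gives $\Psi/\cE^*\le r/\sqrt{p(N-r)}\le\varepsilon\sqrt{r/p}$.
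\end{proof}

\subsection*{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In~\eqref{eq:svd}, let $\bPhi\in\R^{n\times N}$ and $O\in\R^{N\times N}$ be independent and uniformly distributed, and condition on $\bTheta$. We may assume that $\bTheta$ has $k$ orthonormal rows and that $\bT$ has rank $r$, since this can only help the method. The matrix $\sqrt n\,\bTheta\bPhi$ is then distributed as a rescaled $k\times N$ block of a Haar orthogonal matrix. As $n\to\infty$, such a block converges in total variation to a matrix $G$ with independent $\mathcal N(0,1)$ entries~\cite{DEL}.

The loss is bounded by $\tr\Lambda$. It therefore suffices to bound $\E\cX$ for an arbitrary function $\bT$ of $X=G\Lambda^{1/2}O\tp$, where $\cX$ is given by~\eqref{eq:excess} and $Z$ projects onto the range of $\Lambda^{1/2}O\tp\bT$. This also covers the last assertion of the theorem, because by~\eqref{eq:coord} the law of $\cE(U_r)$ for a Gaussian sketch depends only on $\lambda$.

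With respect to the product of Haar and Lebesgue measure, the pair $(O,X)$ has a density proportional to $\exp(-\frac12\|XO\Lambda^{-1/2}\|_F^2)$. Fix $i\in\cI$ and $j\in\cJ$, and put
\[
\Delta_{ij}=\lambda_i-\lambda_j,\qquad a_i=1-Z_{ii},\qquad b_j=Z_{jj},\qquad B=\lambda_ie_ie_j\tp-\lambda_je_je_i\tp .
\]
The matrix $A=\Lambda^{-1/2}B\Lambda^{1/2}$ is skew-symmetric. Replace $O$ by $Oe^{xA}$ and keep $X$ fixed. Then $G$ becomes $Ge^{xB}$, and the range of $Z$ is mapped by $e^{-xB}$. At $x=0$, the logarithm of the density has derivative $-\Delta_{ij}(G\tp G)_{ij}$, and $\dot Z=-(I-Z)BZ-ZB\tp(I-Z)$. In particular,
\[
\dot Z_{ij}=\lambda_j(1-a_i-b_j)-\Delta_{ij}a_ib_j+\Delta_{ij}Z_{ij}^2 .
\]
Invariance of Haar measure gives $\E\dot Z_{ij}=\Delta_{ij}\E[Z_{ij}(G\tp G)_{ij}]$. Since $\E(G\tp G)_{ij}^2=k$,
\begin{equation}\label{eq:ibp}
\lambda_j\le\lambda_j\E(a_i+b_j)+\Delta_{ij}\E(a_ib_j)+\Delta_{ij}\bigl(k\,\E Z_{ij}^2\bigr)^{1/2}.
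\end{equation}
Multiply~\eqref{eq:ibp} by $c_{ij}=\lambda_j/(k(\Delta_{ij}+h))$ and sum over $\cI\times\cJ$. The left-hand side becomes $\Psi_0=k^{-1}\sum\lambda_j^2/(\Delta_{ij}+h)$. We bound the three sums on the right.

Let $h'$ and $h''$ be the two terms on the left of~\eqref{eq:h}. Then $\sum_ic_{ij}\lambda_j\le h'$ and $\sum_jc_{ij}\lambda_j\le h''$. Formula~\eqref{eq:excess}, with $\theta=\lambda_{r+1}$ and with $\theta=\lambda_r$, gives $h\sum_{i\in\cI}a_i\le\cX$ and $h\sum_{j\in\cJ}b_j\le\cX$. So the first sum is at most $\E\cX$.

Next, $\sum_ic_{ij}^2\le h'/(kh)\le1/k$, and likewise $\sum_jc_{ij}^2\le1/k$. Also $\sum_ia_i^2\le r$ and $\sum_jb_j^2\le r$. As $r\le k$, we get $\sum_ic_{ij}a_i\le1$ and $\sum_jc_{ij}b_j\le1$. Writing $\Delta_{ij}=(\lambda_i-\tau)+(\tau-\lambda_j)$ shows that the second sum is at most $\E\cX$.

Finally, $\sum_{j\in\cJ}Z_{ij}^2\le a_i$ and $\sum_{i\in\cI}Z_{ij}^2\le b_j$, so $\sum\Delta_{ij}Z_{ij}^2\le\cX$. Since $\sum kc_{ij}^2\Delta_{ij}\le\Psi_0$, the third sum is at most $(\Psi_0\,\E\cX)^{1/2}$.

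Altogether $\Psi_0\le2\,\E\cX+(\Psi_0\,\E\cX)^{1/2}$, which implies $\E\cX\ge\Psi_0/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
By~\eqref{eq:g}, the value $h=g$ satisfies~\eqref{eq:h} for both $\lambda$ and $\lambda^+$. The sets $\cI$ and $\cJ$ contain all indices for $\lambda^+$, and also for $\lambda$ if $\lambda_r-\lambda_{r+1}\ge g$. Passing to $\lambda^+$ at most doubles the denominators, and $k\le2p$ when $k\ge2r$. This proves~(a).

For (b), let $q=r-p$, let $G_0$ consist of the first $q$ columns of $G$, and let $\Lambda^+=\operatorname{diag}(\lambda^+)$. Project the other columns of $G$ onto $\ker G_0\tp$, which has dimension $2p$. This gives a Gaussian sketch with $2p$ rows for the spectrum $(\lambda_l^+)_{l>q}$ and the target dimension $p$. Let $\tilde Y$, $\tilde U$ and $\tilde\cX$ be its leading eigenspace, output space and excess error. Almost surely its eigenvalues of index $p$ and $p+1$ differ.

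As $M\to\infty$, the space $Y$ then converges to $\range(G_0)\oplus\tilde Y$. So $\Lambda^+G\tp Y$ converges to an $r$-dimensional space that projects onto the first $q$ coordinates and meets $\{0\}^q\times\R^{N-q}$ in $\tilde U$. The space $U_r$ is obtained from $\Lambda^+G\tp Y$ by multiplying the first $q$ coordinates by $M$, so $U_r\to\R^q\oplus\tilde U$. Dropping the non-negative terms with $i\le q$ in~\eqref{eq:excess}, with $\theta=\tau$, gives $\liminf\cX\ge\tilde\cX$. The claim follows from Fatou's lemma and Theorem~\ref{thm:lower}, applied to the reduced problem with $h=g$.
\end{proof}

\end{document}
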